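# Sharp Generalization Error Bounds for Collaborative Prediction with Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading term of the worst-case generalization error of an accurate rank-$k$ matrix that is used to predict the signs of a partially observed $n\times m$ matrix. For $3\le k=(n+m)^{o(1)}$, its coefficient is exactly $\lfloor (k-1)/2\rfloor(n+m)$, about half the number of parameters. The proof counts low-rank sign configurations near a given target by applying the upper bound theorem for polytopes to both factors of the matrix.

## 1 Introduction

In collaborative prediction, the preferences of $n$ users for $m$ items form an unknown target matrix $Y\in\{\pm1\}^{n\times m}$. A learner sees a uniformly random set $S$ of $s$ entries, fits a real matrix $X$ of rank at most $k$, and predicts with the signs of $X$, counting zero as positive. Let $\mathcal D=\mathcal D(X;Y)$ be the fraction of all entries that are predicted incorrectly, and let $\mathcal D_S=\mathcal D_S(X;Y)$ be the corresponding fraction in $S$. A generalization error bound controls $\mathcal D$ in terms of $\mathcal D_S$, for all such $X$ at once and with no assumption on $Y$.

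Write
$$N=n+m,\qquad \kappa=\lfloor (k-1)/2\rfloor .$$
Existing bounds charge for all $kN$ parameters in a factorization of $X$. We show that when the error is small, the correct charge is $\kappa N$. For example, in the worst case over $Y$, the largest error of a rank-$k$ matrix that fits all the observations is
$$(1+o(1))\,\frac{\kappa N}{s}\log\frac{s}{kN}$$
whenever $3\le k=N^{o(1)}$ and $kN\ll s\ll nm$. Ranks $2j+1$ and $2j+2$ therefore overfit equally to first order. For rank two, the logarithmic term disappears.

| Source | Bound on $\mathcal D-\mathcal D_S$ when $\mathcal D\le\epsilon$ |
|---|---|
| Oriented matroids [1] | $\sqrt{k((k+1)n+m)\log n/(2s)}$ |
| Sign patterns of polynomials [2] | $\sqrt{kN\log(16em/k)/(2s)}$ |
| VC theory [5, 6] | $O\big(\sqrt{kN\epsilon\log(1/\epsilon)/s}\big)$ |
| This paper, with a matching lower bound | $(1+o(1))\sqrt{2\kappa N\epsilon\log(1/\epsilon)/s}$ |

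Figure 1: Bounds in the regime of Corollary 7(b), omitting confidence terms.

**Prior Work** Srebro and Jaakkola [1] introduced this setting and bounded the number of low-rank sign configurations by enumerating the oriented matroids of one factor. Srebro, Alon and Jaakkola [2] removed the quadratic dependence on $k$ using Warren's theorem [3]. As in Goldberg and Jerrum [5], that theorem also shows that the VC-dimension is $O(kN)$. The results of Li, Long and Srinivasan [6] then give both a logarithm-free bound $O(\sqrt{kN/s})$ and the third line of Figure 1. We regard these consequences as known, and they are the baseline that we improve.

Komlós, Pach and Woeginger [7] showed that the leading coefficient in the $\epsilon$-net theorem is at most the VC-dimension. Here the VC-dimension is at least $k(N-k)$ when $k\le\min(n,m)$, so such a bound cannot give $\kappa N$. For linear classifiers, Kontorovich and Larsen [9], building on Zhivotovskiy and Hanneke [8], show that the VC bounds are tight up to constant factors, except for homogeneous classifiers in the plane.

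The exponent $\kappa$ is familiar for halfspaces over a *fixed* point set. It comes from the upper bound theorem [10] and the sampling method of Clarkson and Shor [11], and it appears in shallow cuttings [12] and shallow packings [13]. Triangulations of sampled arrangements also give containers for halfspaces [14]. These results apply when one factor of $X$ is known. The new step is to obtain the exponent $\kappa$ for rows and columns together, when neither factor is known. We use oriented matroids as in [1], but only for a few sampled rows and columns. The remaining ones are described relative to this sample, in the spirit of dense graph testing [15].

## 2 Generalization Error Bound for Accurate Low-Rank Matrices

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We compare errors using the Poisson rate function
$$\phi(q,p)=p-q-q\log\frac pq=\int_q^p\frac{z-q}{z}\,dz\qquad(0\le q\le p),$$
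with $\phi(0,p)=p$, and $\phi(q,p)=0$ for $q>p$. Our main result is:

**Theorem 1.** *Let $Y\in\{\pm1\}^{n\times m}$, $2\le k\le N$, $1\le s\le nm$ and $0<\delta<1$. With probability at least $1-\delta$ over a uniformly chosen set $S$ of $s$ entries, every $X$ of rank at most $k$ with $\mathcal D>0$ satisfies*
$$s\,\phi(\mathcal D_S,\mathcal D)\le \kappa N\log\frac1{\mathcal D}+CkN\,\rho\Big(\log\frac e{\mathcal D}\Big)+C\log\frac1\delta ,$$
*where*
$$\rho(L)=\min\Big\{\log(kL),\ \sqrt{L\log(eL)}+L\,\frac{\log k}{\log N}\Big\}.$$

For fixed $k$, the remainder is only doubly logarithmic in $1/\mathcal D$. For all $3\le k=N^{o(1)}$, it is of lower order than the first term as $\mathcal D\to0$.

We will use the following properties of $\phi$:
$$\frac{(p-q)^2}{2p}\le\phi(q,p)\le\frac{(p-q)^2}{\max(p,2q)}\qquad(q\le p),\tag{1}$$
$$\phi(q+z,p+z)\le\phi(q,p),\qquad \sqrt{\phi(q,p+z)}\le\sqrt{\phi(q,p)}+\frac z{\sqrt{2p}}\qquad(z\ge0).\tag{2}$$
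They follow from the integral formula, the last one because $\partial_p\phi\le\sqrt{2\phi/p}$. Also, $\phi$ is homogeneous of degree one, nonincreasing in $q$ and nondecreasing in $p$.

Since $\rho(L)\le2L$ and $\mathcal D\log(e/\mathcal D)\le1$, Theorem 1 and (1) give, for every rank and error level,
$$\mathcal D\le\mathcal D_S+C\sqrt{\frac{kN+\log(1/\delta)}s}.$$
The theorem thus contains the earlier bounds, up to constant factors.

To begin the proof, put $d=kN$. For a set $G$ of entries, write
$$\mu(G)=\frac{|G|}{nm},\qquad \mu_S(G)=\frac{|G\cap S|}s,\qquad \phi(G)=\phi(\mu_S(G),\mu(G)).$$
Chernoff's bound holds for sampling without replacement [16], and gives for fixed $G$
$$\Pr\big(s\phi(G)>x\big)\le e^{-x}.\tag{3}$$

An *error set* is the set of entries mispredicted by some matrix of rank at most $k$. Fix $0<\epsilon\le1$ and let $L=\log(e/\epsilon)$. Say that *remainder $\rho$ is valid* if, for every $\delta$, with probability at least $1-\delta$ all error sets $A$ with $\epsilon/2<\mu(A)\le\epsilon$ satisfy
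$$s\phi(A)\le\kappa N\log(1/\epsilon)+Cd\rho+C\log(1/\delta).\tag{4}$$

It suffices to show that both expressions in the definition of $\rho(L)$ are valid remainders. We can then apply (4) with $\epsilon=2^{-h}$ and failure probability $\delta/((h+1)(h+2))$, for $h=0,1,\dots$. The extra cost is absorbed because $\rho(L)\ge\log(2L)$, and the theorem follows because $\rho$ is increasing.

We treat $\log(kL)$ now and the second expression in Section 4. The argument is a one-sided form of chaining with brackets [17]. Let $\theta_j=\epsilon4^{-j-1}/L^2$ for $j\ge0$. Theorem 4(a) below supplies families $\mathcal F_j$, independent of $S$, with
$$\log|\mathcal F_j|\le(j+1)H,\qquad H=\kappa N\log(1/\epsilon)+Cd\log(kL),$$
such that each $A$ under consideration contains some $F_j\in\mathcal F_j$ with $\mu(A\setminus F_j)\le\theta_j$.

For large $j$ we have $F_j=A$, so the sets $G_j=F_j\setminus\bigcup_{l<j}F_l$ partition $A$. There are at most $e^{(j+1)^2H}$ possibilities for $G_j$. Put $x=H+\log(2/\delta)$. By (3), outside an event of probability $\sum_j(\delta/2)^{(j+1)^2}\le\delta$, all of them satisfy $s\phi(G_j)\le(j+1)^2x$.

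For $j\ge1$ we have $\mu(G_j)\le\theta_{j-1}$, so (1) gives
$$\mu(A\setminus F_0)-\mu_S(A\setminus F_0)\le\sum_{j\ge1}(j+1)\sqrt{\frac{2\theta_{j-1}x}s}=\frac3L\sqrt{\frac{2\epsilon x}s}=:\tau .$$
Since $\mu(F_0)\ge\epsilon/4$, the two inequalities in (2) yield
$$\sqrt{s\phi(A)}\le\sqrt{s\,\phi\big(\mu_S(F_0),\mu(F_0)+\tau\big)}\le(1+6/L)\sqrt x .$$
Hence $s\phi(A)\le(1+48/L)x$. As $\kappa N\log(1/\epsilon)/L\le d$, this proves (4) with remainder $\log(kL)$.

## 3 Sign Configurations Near a Target Matrix

In this section, $\operatorname{sign}$ takes values in $\{-,0,+\}$. We use three published results.

- **Sign patterns [3, 4].** Any $M$ polynomials of degree at most $\Delta$ in $v$ real variables have at most $(C\Delta(1+M/v))^v$ sign patterns.
- **Upper bound theorem [10].** A polytope of dimension $k-1$ with at most $f$ facets has at most $2\binom f\kappa$ vertices.
- **Nets [18].** In a set system of VC-dimension $v$, with probability at least $2/3$, a sample of $Cv\nu^{-1}\log(e/\nu)$ independent points meets every set of measure greater than $\nu$.

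We first describe a single vector relative to a short list of vectors.

**Definition 1.** *Given $W=(w_1,\dots,w_t)$ in $\mathbb R^k$, append the coordinate vectors as $w_{t+1},\dots,w_{t+k}$. A* label *consists of a sign $\pm$ and indices $j_1<\dots<j_{k-1}$ in $[t+k]$. Its* corner *is the vector $z$ defined by*
$$z\cdot x=\pm\det(w_{j_1},\dots,w_{j_{k-1}},x).$$
*The* type *of $W$ is the list of signs of all $k\times k$ minors of the extended list. For a set $T$ of labels, $z_T$ is the sum of its corners. A vector $v$* splits *$T$ if $v\cdot z>0>v\cdot z'$ for two corners $z,z'$ of $T$.*

The following lemma is a version of the standard shallow cell count [11, 12]. We prove it because we need the lists to depend only on the type, and we cannot assume general position.

**Lemma 2.** *For every type, $\sigma\in\{\pm1\}^t$ and integer $r\ge0$, there are two lists of sets of at most $k$ labels, of lengths at most $k!M_r$ and $M_r$ respectively, where*
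$$M_r=C^k(1+t/k)^\kappa(1+r/k)^k,$$
*with the following property. If $W$ has the given type, and $u\in\mathbb R^k$ satisfies $\sigma_jw_j\cdot u<0$ for at most $r$ indices $j\le t$, then:*

*(a) $u$ is a combination, with strictly positive coefficients, of the corners of some $T$ in the first list, and no $w_j$ splits $T$;*

*(b) some $T$ in the second list has $\operatorname{sign}(w_j\cdot z_T)=\operatorname{sign}(w_j\cdot u)$ for all $j$.*

*Proof.* The empty set handles $u=0$. At the cost of a factor $2^k$, we may restrict $u$ to one closed orthant. Denote its coordinate signs by $\sigma_{t+1},\dots,\sigma_{t+k}$, and put $g_j(u)=\sigma_jw_j\cdot u$. After positive scaling, $u$ lies in the affine hyperplane $\Pi=\{\sum_{j>t}g_j=1\}$. For $B\subseteq[t]$, define the polytope
$$Q_B=\{u\in\Pi:\ g_j(u)\le0\text{ for }j\in B,\quad g_j(u)\ge0\text{ for }j\in[t+k]\setminus B\}.$$
Call $B$ *admissible* if $|B|\le r$ and some point of $Q_B$ has $g_j<0$ for all $j\in B$. Every $u$ under consideration lies in an admissible $Q_B$.

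Up to positive scaling, the vertices of $Q_B$ are exactly the nonzero corners that satisfy its inequalities. The type determines the sign of every $g_j$ at every corner. It therefore determines which $B$ are admissible, and the face lattices of their polytopes in terms of labels.

*The lists.* Order the labels once and for all. A *flag* of $Q_B$ is a maximal chain of nonempty faces. For each flag of each admissible $Q_B$, take the first label in each face of the flag. Put this set and all its subsets in the first list.

The convex hulls of the corresponding vertex sets cover $Q_B$. This follows by induction on dimension: the ray from the first vertex of a face through any other point of that face leaves through a facet. No $g_j$ takes both strict signs on $Q_B$, so (a) follows.

For each nonempty face, put in the second list a set of at most $k$ labels of its vertices that is contained in no smaller face. The sum of these corners is a positive multiple of a relative interior point of the face. The signs of the $g_j$ are constant on that relative interior, which gives (b).

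*Reduction to simple polytopes.* To bound the lengths of the lists, fix one $W$ of the given type. On $\Pi$, let $g'_j=g_j+\xi_j$, where the $\xi_j>0$ are small and generic. Any of the $g'_j$ that have a common zero then have linearly independent gradients. Define $Q'_B$ using the $g'_j$. For admissible $B$, a point witnessing admissibility satisfies all the new inequalities strictly. Thus $Q'_B$ is a simple polytope of dimension $k-1$. Let $f_B$ be its number of vertices.

The normal fan of $Q'_B$ refines that of $Q_B$. Indeed, a vertex of $Q'_B$ solves $k-1$ independent equations $g'_j=0$. The solution of the corresponding equations $g_j=0$ lies in $Q_B$, since a strict violation would survive a small perturbation. It is therefore a vertex of $Q_B$, and its normal cone contains that of the perturbed vertex. In particular, $Q_B$ has at most $2^{k-1}f_B$ nonempty faces.

A flag of $Q_B$ corresponds to a chain $K_0\subset\dots\subset K_h$ of normal cones, with consecutive dimensions ending at $k-1$. Choose, in order, cones $K'_i\subseteq K_i$ of the finer fan with $\dim K'_i=\dim K_i$ and $K'_{i-1}\subset K'_i$. This is possible because $K_i$ is a union of fine cones of its own dimension, one of which contains a relative interior point of $K'_{i-1}$. The fine chain determines the original chain, and $K'_h$ is simplicial. Hence $Q_B$ has at most $(k-1)!f_B$ flags.

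*Counting vertices.* Let $\mathcal V$ be the set of vertices of all admissible $Q'_B$. At a point of $\mathcal V$, exactly $k-1$ of the $g'_j$ vanish and at most $r$ are negative, none of the latter with $j>t$. In particular, $\sum_Bf_B\le2^{k-1}|\mathcal V|$.

Keep each constraint $g'_j\ge0$ with $j\le t$ independently with probability $p=k/(r+2k)$, and keep all those with $j>t$. The resulting polytope is empty or simple of dimension $k-1$. It has at most
$$2\binom{t+k}\kappa\le2e^k(1+t/k)^\kappa$$
vertices. Each point of $\mathcal V$ is one of them with probability at least
$$p^{k-1}(1-p)^r\ge(2+r/k)^{-k}e^{-2k}.$$
Taking expectations gives $|\mathcal V|\le C^k(1+t/k)^\kappa(1+r/k)^k$, and the bounds on both lists follow. □

We next describe a whole factor of a matrix, using a sample from the other factor.

**Lemma 3.** *Fix $Y'\in\{\pm1\}^{n'\times m'}$ and $0<\epsilon,\nu\le1$, and let $t=\lceil Ck\nu^{-1}\log(e/\nu)\rceil$. Consider all choices of vectors $u_i,v_a\in\mathbb R^k$ for which $Y'_{ia}u_i\cdot v_a<0$ on at most a $2\epsilon$ fraction of the entries. To each choice we can assign a list $W$ of $t$ of the $v_a$, with repetition allowed, and sets $T_1,\dots,T_{n'}$ of at most $k$ labels, in either of the following ways:*

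*(a) each $u_i$ is a strictly positive combination of the corners of $T_i$, and at most $k^2\nu m'$ of the $v_a$ split $T_i$;*

*(b) for each $i$, we have $\operatorname{sign}(z_{T_i}\cdot v_a)\ne\operatorname{sign}(u_i\cdot v_a)$ for at most $6\nu m'$ indices $a$.*

*In case (b), the logarithm of the number of tuples $(T_i)$ that occur is at most*
$$n'\Big(\kappa\log\frac1\epsilon+Ck\log\big(2+\tfrac{\epsilon t}k\big)\Big)+m'+Ck^2t\log(t+k).$$
*In case (a), the same bound holds with an additional term $n'k\log k$.*

*Proof.* Draw $a_1,\dots,a_t$ independently and uniformly from $[m']$, and set $w_j=v_{a_j}$. Let $r_i$ count the $j$ with $Y'_{ia_j}u_i\cdot w_j<0$. With probability at least $1/2$, we have $\sum_ir_i\le4\epsilon tn'$.

For $z,z'\in\mathbb R^k$ and ternary signs $\alpha,\alpha'$, consider the set
$$\{a:\operatorname{sign}(z\cdot v_a)=\alpha,\ \operatorname{sign}(z'\cdot v_a)=\alpha'\}.$$
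These sets are defined by at most four halfspaces, so they have VC-dimension at most $Ck$. Some sample therefore satisfies the bound on $\sum_i r_i$ and also meets every such set of size greater than $\nu m'$. Fix such a sample and sort it.

Choose $T_i$ by Lemma 2, with $\sigma_j=Y'_{ia_j}$ and $r=r_i$. Summing over pairs of corners gives (a). Summing over the six ordered pairs of distinct signs gives (b).

There are at most $2^{m'+t}$ sorted samples. By the sign pattern bound, there are at most $\exp(Ck^2t\log(t+k))$ types. The number of sequences $(r_i)$ is at most
$$\big(e(1+4\epsilon t)\big)^{n'}\le e^{n'}(1+4\epsilon t/k)^{kn'}.$$
These data determine the lists of Lemma 2. By concavity of the logarithm,
$$\sum_i\log M_{r_i}\le n'\big(Ck+\kappa\log(1+t/k)+k\log(1+4\epsilon t/k)\big).$$
The stated bounds follow from $1+t/k\le(2+\epsilon t/k)/\epsilon$. □

Applying Lemma 3 to each factor in turn gives the counting theorem.

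**Theorem 4.** *Fix $Y$ and $0<\theta\le\epsilon\le1$, and let $L=\log(e/\epsilon)$. Let $\mathcal A$ be the family of error sets $A$ with $\mu(A)\le\epsilon$.*

*(a) There is a family $\mathcal F$ with*
$$\log|\mathcal F|\le\kappa N\log(1/\epsilon)+Cd\log(kL\epsilon/\theta)$$
*such that every $A\in\mathcal A$ contains some $F\in\mathcal F$ with $\mu(A\setminus F)\le\theta$.*

*(b) If $N\ge k^4/\theta^2$, there is a family $\mathcal F$ of error sets with*
$$\log|\mathcal F|\le\kappa N\log(1/\epsilon)+Cd\log(2L\epsilon/\theta)$$
*such that every $A\in\mathcal A$ has $\mu(A\triangle F)\le\theta$ for some $F\in\mathcal F$.*

*Proof.* Let $X_{ia}=u_i\cdot v_a$ have error set $A\in\mathcal A$. In both parts we apply Lemma 3 twice. The first application gives a list $W$ and sets $T_i$ for the rows. The second gives a list $W'$ and sets $T'_a$ for the columns. Primes mark corners of $W'$.

The *code* of $X$ consists of $(T_i)$, $(T'_a)$, and the table of signs of $z_T\cdot z'_{T'}$ over all pairs of sets of at most $k$ labels. This table is a sign pattern of at most $(t+k)^{2k^2}$ polynomials of degree at most $2k$ in the $2kt$ coordinates of $W$ and $W'$. Both applications will have $m'\le d$. The logarithm of the number of codes is therefore at most
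$$\kappa N\log\frac1\epsilon+Cd\log\big(2+\tfrac{\epsilon t}k\big)+Ck^3t\log(t+k),\tag{5}$$
with an additional $d\log k$ in part (a). To simplify the middle term, we will use $\log(e/\theta)\le L\epsilon/\theta$.

*Part (b).* Take $\nu=\theta/12$. Apply Lemma 3(b) and replace each $u_i$ by $z_{T_i}$. This changes at most a $\theta/2$ fraction of the signs, so the lemma applies again to the transpose of the new matrix. Replace each $v_a$ by the resulting $z'_{T'_a}$.

The matrix with entries $z_{T_i}\cdot z'_{T'_a}$ has rank at most $k$. Its signs are determined by the code, and they differ from those of $X$ on at most a $\theta$ fraction of the entries. Moreover,
$$k^2t\log(t+k)\le Ck^3\theta^{-1}\log^2(ek/\theta)\le Ck^4/\theta^2\le CN.$$
Thus (5) gives the required bound.

*Part (a).* Take $\nu=\theta/(2k^3)$ and apply Lemma 3(a). List the corners of $T_i$ as $z_{i1},\dots,z_{ik}$, padding with zero vectors.

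If $v_a$ does not split $T_i$ and $Y_{ia}z_{il}\cdot v_a<0$, then $Y_{ia}X_{ia}<0$. Hence $Y_{ia}z_{il}\cdot v_a<0$ for at most an $\epsilon+k^2\nu\le2\epsilon$ fraction of the triples $(i,l,a)$. We can therefore apply Lemma 3(a) to the $m$ vectors $v_a$ against the $kn$ vectors $z_{il}$, with the fixed target $Y'_{a,(i,l)}=Y_{ia}$. Each resulting $T'_a$ is split by at most $k^3\nu n$ of the $z_{il}$.

Now $X_{ia}$ is a strictly positive combination of the products $z\cdot z'$, over corners $z$ of $T_i$ and $z'$ of $T'_a$. Call the entry *undecided* if these products include both a positive and a negative number. The code determines which entries are undecided, and it determines $\operatorname{sign}X_{ia}$ at all other entries.

Suppose that $(i,a)$ is undecided and no corner of $T_i$ splits $T'_a$. Then a corner with a positive product has $z\cdot v_a>0$, and a corner with a negative product has $z\cdot v_a<0$. So $v_a$ splits $T_i$. It follows that the fraction of undecided entries is at most $k^3\nu+k^2\nu\le\theta$. Let $F$ consist of the errors that are not undecided.

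Put $\theta_*=k^6\log^2(eN)/N$. If $\theta\ge\theta_*$, then
$$k^2t\log(t+k)\le Ck^6\theta^{-1}\log^2(ek/\theta)\le CN,$$
and (5) proves the claim.

If $\theta<\theta_*$, we take $\mathcal F=\mathcal A$ and count it directly. When $\theta_*\le1$, use the codes just constructed for the parameters $(\max(\epsilon,\theta_*),\theta_*)$. Their number obeys the bound in (a) for $(\epsilon,\theta)$. When $\theta_*>1$, use a single code with every entry undecided.

In both cases, a code leaves at most $\theta_*nm\le k^6N\log^2(eN)$ entries undecided. These entries are quadratic polynomials in the $d$ coordinates of the factors, so they have at most $\exp\big(Cd\log(k\log(eN))\big)$ sign patterns. Finally, $\theta<\theta_*$ implies $\sqrt N\le Ck^6/\theta$, and hence $\log(eN)\le CkL\epsilon/\theta$. The additional factor is therefore within the claimed bound. □

## 4 Matrices of Growing Rank

The factor $k$ in the remainder $\log(kL)$ matters when the rank is large compared with $1/\epsilon$. Theorem 4(b) avoids it, but the approximating sets there need not lie inside $A$. We must therefore also control how often small sets are sampled.

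Let $\mathcal G$ consist of all error sets and all differences of two error sets. By the sign pattern bound, $\mathcal G$ has at most $(C(1+M/d))^{2d}$ traces on any $M$ entries. In particular, its VC-dimension is at most $Cd$.

**Lemma 5.** *Let $0<\theta\le1$, $b\ge1$ and $y=d\log(e/\theta)+\log(1/\delta)$. With probability at least $1-\delta$,*
$$Z:=\max_{G\in\mathcal G,\ \mu(G)\le\theta}s|\mu_S(G)-\mu(G)|\le C\big(e^b\sqrt{s\theta y}+y/b\big).$$

*Proof.* First let $S$ consist of $s$ independent draws, counted with multiplicity. The theorem of Li, Long and Srinivasan [6] states that, for $0<\alpha,\nu\le1$ and
$$s\ge \frac{C}{\alpha^2\nu}\Big(d\log\frac e\nu+\log\frac1\delta\Big),$$
with probability at least $1-\delta$ all $G\in\mathcal G$ satisfy $|\mu_S(G)-\mu(G)|\le\alpha(\mu_S(G)+\mu(G)+\nu)$.

Take $\nu=\max(\theta,C_1y/s)$ and $\alpha=\frac12\sqrt{C_1y/(s\nu)}$ for a large constant $C_1$. This gives $Z\le C(\sqrt{s\theta y}+y)$, a bound that is trivial if $\nu>1$. It suffices when $e^{2b}s\theta\ge y$.

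Otherwise $s\theta<e^{-2b}y\le y/b$, and we only need an upper bound on $s\mu_S(G)$. We use an enlarged ghost sample, as in [7]. Let $R=\lceil4e^b\rceil$ and $M=\lceil C_2y/b\rceil$ with $C_2\ge10$, so that $M\ge2Rs\theta$. Group each real draw with $R-1$ independent ghost draws. If some $G$ with $\mu(G)\le\theta$ contains at least $M$ real draws, then with conditional probability at least $1/2$ it contains at most $M$ ghosts.

Given the groups, the real draws are independent uniform choices, one from each group. A trace containing $j$ draws has at least $\max(M,j/2)$ real ones with probability at most
$$2^jR^{-\max(M,j/2)}\le(4/R)^M\le e^{-bM}.$$
The probability that some such $G$ contains at least $M$ real draws is thus at most
$$2\Big(C\big(1+\tfrac M{d\theta}\big)\Big)^{2d}e^{-bM}\le\exp\big(Cd\log(e/\theta)-bM/2\big)\le\delta$$
for large $C_2$. Here we used $2d\log(1+M/d)\le Cd+M/2$. This proves the lemma for independent draws.

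Let $f$ denote the bound just proved. Applying it with failure probability $\delta e^{-w}$ gives $\Pr(Z>(1+w)f)\le\delta e^{-w}$ for $w\ge0$. Hence $\mathbb E(Z-f)_+\le\delta f$. The function $(Z-f)_+$ is convex in the vector of sample multiplicities, and the expectation of such a function is no larger for sampling without replacement [16, 19]. Markov's inequality then gives $\Pr(Z>2f)\le\delta$ in our model. □

*Completion of the proof of Theorem 1.* Fix $\epsilon$ and $L$ as in Section 2, and now put $y=dL+\log(1/\delta)$. With probability at least $1-\delta$, all error sets with $\epsilon/2<\mu(A)\le\epsilon$ satisfy
$$s\phi(A)\le Cy.\tag{6}$$
This is trivial if $s\epsilon\le y$. Otherwise it follows from (1) and Lemma 5 with $\theta=\epsilon$ and $b=1$. So remainder $L$ is valid.

Set $b=\sqrt{L\log(eL)}\in[1,L]$. If $10(L+\log k)>\log N$, then $\max(L,\log k)>(\log N)/20$, and so
$$\min\{L,\log(kL)\}\le\min\{L,\log k\}+\log L\le20L\frac{\log k}{\log N}+b.$$
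In this case the two remainders already established suffice.

Suppose instead that $10(L+\log k)\le\log N$. We show that remainder $b$ is valid. Let $\theta=\epsilon e^{-4b}\ge e^{-5L}$. Then $N\ge k^4/\theta^2$, so Theorem 4(b) provides a family $\mathcal F$.

By (3) and Lemma 5, the following hold together with (6), with probability at least $1-3\delta$. Every $F\in\mathcal F$ has
$$s\phi(F)\le x:=\kappa N\log(1/\epsilon)+Cdb+\log(1/\delta).$$
Also, whenever $\mu(A\triangle F)\le\theta$, the values of $\mu-\mu_S$ on $A$ and on $F$ differ by at most $\tau$, where
$$s\tau=C\big(e^{-b}\sqrt{s\epsilon y}+y/b\big).$$

Take such a pair $A,F$. We may assume that $p=\mu(A)$ exceeds $q=\mu_S(A)$. With $\psi(\lambda)=e^{-\lambda}-1+\lambda\in[0,\lambda^2/2]$, we have the identity
$$\phi(q,p)=\sup_{\lambda\ge0}\{\lambda(p-q)-p\psi(\lambda)\}.\tag{7}$$
Put $\Lambda=\log(eb)$ and choose $\lambda=\min\{\log(p/q),\Lambda\}$. This attains the supremum unless $\log(p/q)>\Lambda$. In that case it loses at most $pe^{-\Lambda}\le Cy/(sb)$, because $q\le p/2$ and so $p\le8\phi(A)$.

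Considering $q\ge p/2$ and $q<p/2$ separately, and then using (1) and (6), we also get
$$\lambda\le2\Lambda\frac{p-q}p\le C\Lambda\sqrt{\frac y{s\epsilon}}.$$
Comparing (7) for $A$ and for $F$ at this $\lambda$ gives
$$s\phi(A)\le s\phi(F)+s\lambda\tau+\frac{s\theta\lambda^2}2+\frac{Cy}b\le x+\frac{C\Lambda y}b .$$
Since $\Lambda L/b\le b$ and $\Lambda\le b$, the last term is at most $Cdb+C\log(1/\delta)$. Replacing $\delta$ by $\delta/3$ proves (4) with remainder $b$. □

## 5 Tightness of the Bound

With one factor fixed, lower bounds come from placing points in convex position and cutting off rarely sampled ones [8, 9]. We do this for rows and columns simultaneously, without increasing the rank.

**Theorem 6.** *Consider a sequence of parameters with $k\ge3$, $\epsilon\to0$, $s=o(nm)$ and $s\epsilon\ge\kappa N\log(1/\epsilon)$. Let $Y$ be the all-ones matrix. With probability $1-o(1)$, the inequality*
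$$s\phi(\mathcal D_S,\mathcal D)\ge(1-o(1))\,\kappa N\log(1/\epsilon)$$
*is satisfied by a matrix of rank at most $k$ with $(1-o(1))\epsilon\le\mathcal D\le\epsilon$. It is also satisfied by a matrix of rank at most $k$ with $\mathcal D_S=0$.*

*Proof.* Write $\Gamma=\log(1/\epsilon)$ and $\pi=s/(nm)$, and fix $0<\beta<1$. We choose integers $\ell\le\epsilon nm/(\kappa N)$ and $q\ge0$ such that $\lambda=\ell\pi$ satisfies
$$\phi(q,\lambda)=(\beta+o(1))\Gamma.\tag{8}$$
For the second assertion, take $q=0$ and $\ell=\lfloor\beta\Gamma/\pi\rfloor$.

For the first, take $\ell=\lfloor\epsilon nm/(\kappa N)\rfloor$, so that $\lambda\ge\Gamma-1$ and $\ell\to\infty$. Let $q$ be the least nonnegative integer with $\phi(q,\lambda)\le\beta\Gamma$. Eventually $q\ge1$, and the rounding error is at most $\int_{q-1}^q\log_+(\lambda/z)\,dz$. This is at most $1+2\log\Gamma$ if $\lambda\le\Gamma^2$. Otherwise (1) eventually gives $q-1\ge\lambda/2$, and it is at most $\log2$. So (8) holds.

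*Finding rarely sampled intervals.* Let $S'$ contain each entry independently with probability $\pi'=\pi(1+\lambda^{-1/2})$. By Chebyshev's inequality, $\Pr(|S'|<s)\le2\lambda/s=o(1)$. We may therefore couple the samples so that $S\subseteq S'$ with probability $1-o(1)$.

For integers $0\le q\le\ell\pi'$, Zubkov and Serov [20] prove that
$$\Pr(\operatorname{Bin}(\ell,\pi')\le q)\ge\Phi(-\sqrt{2I}),\qquad I=\ell\int_{q/\ell}^{\pi'}\frac{z-q/\ell}{z(1-z)}\,dz,$$
where $\Phi$ is the standard normal distribution function. By (2) and (8),
$$I\le\frac{\phi(q,\lambda+\sqrt\lambda)}{1-\pi'}\le(\beta+o(1))\Gamma.$$
Thus any fixed $\ell$ entries contain at most $q$ elements of $S'$ with probability at least $\epsilon^{\beta+o(1)}$.

Let $K=\lfloor1/(\epsilon\Gamma)\rfloor$ and $n_0=\kappa K\ell\le\min(n,m)/\Gamma$. Call the first $n_0$ rows and the first $n_0$ columns *anchors*. In each other row and column, divide the first $n_0$ entries into $\kappa$ blocks, each consisting of $K$ intervals of length $\ell$.

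A block is *good* if one of its intervals contains at most $q$ elements of $S'$. A given block fails to be good with probability at most $\exp(-K\epsilon^{\beta+o(1)})=o(1)$. By Markov's inequality, with probability $1-o(1)$ the number of good blocks is $B=(1-o(1))\kappa N$. Select one such interval in each good block.

*Constructing the matrix.* Associate with each non-anchor row or column a monic polynomial of degree $2\kappa$. It has a factor $(z-j+\frac12)(z-j'-\frac12)$ for each selected interval $[j,j']$, and a factor $z^2+1$ for each block that is not good. At integers, it is negative on the selected intervals and positive elsewhere.

Let $c_i$ and $c'_a$ in $\mathbb R^{2\kappa+1}$ be the coefficient vectors for row $i$ and column $a$, with the leading coefficient last. Put $\gamma(z)=(1,z,\dots,z^{2\kappa})$ and $E=\operatorname{diag}(\eta,\dots,\eta,1)$ with $\eta>0$. Define $X_{ia}=u_i\cdot v_a$, where
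$$u_i=\begin{cases}\gamma(i)&i\le n_0\\ Ec_i&i>n_0,\end{cases}\qquad\quad v_a=\begin{cases}E^{-1}\gamma(a)&a\le n_0\\ c'_a&a>n_0.\end{cases}$$

If both indices are anchors, the entry is positive. If exactly one is, the entry is a value of the associated polynomial. If neither is, the entry tends to $1$ as $\eta\to0$. For small $\eta$, the errors of $X$ are therefore exactly the selected intervals, and $\operatorname{rank}X\le2\kappa+1\le k$.

We obtain $s\mathcal D=B\lambda$ and $s\mathcal D_S\le Bq$, so
$$s\phi(\mathcal D_S,\mathcal D)\ge B\phi(q,\lambda)=(\beta-o(1))\kappa N\Gamma.$$
The two choices of $(\ell,q)$ give the required conditions on $\mathcal D$ and $\mathcal D_S$. Letting $\beta$ tend to $1$ sufficiently slowly completes the proof. □

**Corollary 7.** *Suppose that $3\le k=N^{o(1)}$, $s/(kN)\to\infty$ and $s=o(nm)$. With probability $1-o(1)$, each expression below is an upper bound for any given $Y$, and is attained when $Y$ is the all-ones matrix.*

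*(a) The largest $\mathcal D$ among matrices of rank at most $k$ with $\mathcal D_S=0$ is*
$$(1+o(1))\frac{\kappa N}s\log\frac s{kN}.$$

*(b) If $\epsilon\to0$ and $s\epsilon/(kN\log(1/\epsilon))\to\infty$, the largest $\mathcal D-\mathcal D_S$ among matrices of rank at most $k$ with $\mathcal D\le\epsilon$ is*
$$(1+o(1))\sqrt{\frac{2\kappa N\epsilon\log(1/\epsilon)}s}.$$

*Proof.* The assumptions force $N\to\infty$. Apply Theorem 1 with $\delta=e^{-N}$. Since $k\le4\kappa$, its right side is $(1+o(1))\kappa N\log(1/\mathcal D)$ as $\mathcal D\to0$, and it is decreasing in $\mathcal D$.

For (a), put $\omega=s/(\kappa N)$. Either $\mathcal D\le1/\omega$, or Theorem 1 gives $s\mathcal D\le(1+o(1))\kappa N\log\omega$. The lower bound is the second assertion of Theorem 6 with $\epsilon=(\log\omega)/\omega$.

For (b), the upper bound follows from (1), because $z\log(1/z)$ is increasing near zero. It implies that the first matrix of Theorem 6 has $\mathcal D_S=(1-o(1))\epsilon$. The lower bound then follows from $(\mathcal D-\mathcal D_S)^2\ge2\mathcal D_S\,\phi(\mathcal D_S,\mathcal D)$. □

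## 6 Discussion

A count of parameters treats the factors of $X$ as unconstrained. A matrix that predicts well must, however, place a typical row and column near a prescribed cell of a hyperplane arrangement. The upper bound theorem limits the exponent of this freedom to $\lfloor(k-1)/2\rfloor$. Theorem 4 shows that the limit persists when both factors vary, and Theorem 6 shows that both factors can reach it together.

The improvement concerns small errors. When $\mathcal D$ is bounded away from zero, Theorem 1 recovers the known order $\sqrt{kN/s}$ and does not identify its constant. We have not optimized $C$, and we do not know the exact order of the remainder, including whether its double logarithm is needed for rank two. The leading coefficient also remains open when $k$ is a fixed power of $N$, and our lower bound does not cover samples that contain a constant fraction of the matrix.

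## References

[1] N. Srebro and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. Manuscript, preliminary version of [2].

[2] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *Advances in Neural Information Processing Systems 17*, 2004.

[3] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[4] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40, 1993.

[5] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[6] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

[7] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete and Computational Geometry*, 7, 1992.

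[8] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.

[9] A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. In *ICML*, 2026. arXiv:2605.06004.

[10] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

[11] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 1989.

[12] J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2, 1992.

[13] E. Ezra. Shallow packings in geometry. arXiv:1412.5215, 2014.

[14] M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

[15] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

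[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[17] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *The Annals of Probability*, 15, 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[19] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[20] A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57, 2013.
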